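# Beating 3/2 for Weighted Vertex-Biconnectivity Augmentation with Cut-Vertices of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex-biconnectivity augmentation problem (V2AUG) asks for a cheapest set of edges that makes a given connected graph biconnected. We prove that for every fixed $d$ there are a constant $\delta_d>0$ and a deterministic polynomial-time $(3/2-\delta_d)$-approximation algorithm for the instances in which each cut-vertex lies in at most $d$ blocks. The positive edge costs are arbitrary, and all given graphs of maximum degree $d$ are included. For $d\ge 4$, the best published ratio known to us is 2. The algorithm is a local search on oriented solutions. Its analysis shows that the search profits from a constant fraction, by cost, of the edges used in both directions. The constant $\delta_d$ is extremely small, and no claim is made for unbounded $d$.

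**Keywords:** biconnectivity augmentation; block-cut tree; approximation algorithm; local search; orientation

## 1 Vertex-Biconnectivity Augmentation and the Ratio 3/2

A connected network survives the loss of any one vertex exactly when it has no cut-vertex. We consider the task of removing all cut-vertices by buying additional edges, called *links*.

**Definition 1 [V2AUG].** We are given a connected graph $G_0=(V,E_0)$ with at least one cut-vertex, and a set $E_a$ of $m$ links with rational costs $c_\ell>0$. An *augmentation* is a set $L\subseteq E_a$ for which $(V,E_0\cup L)$ is biconnected. We assume that $E_a$ is an augmentation, and seek one of minimum cost OPT.

Throughout, $d$ bounds the number of blocks of $G_0$ that contain any one vertex. Equivalently, it bounds the degrees of the cut-vertices in the block-cut tree.

Eswaran and Tarjan [4] initiated the study of the problem, which is APX-hard [10]. Frederickson and JáJá [5] and Khuller and Thurimella [8] obtained the ratio 2. Ljubić [11] solved large instances exactly by branch-and-cut-and-price. She proved that a natural orientation-based model gives the same bound as the undirected cut model, and noted that methods for edge-biconnectivity do not carry over.

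For unit costs, the ratios 1.91 [12], 1.892 [2] and 1.8596 [7] are known. For general costs, there is a greedy ratio that depends on how long the links are in the tree [6]. For parameterized algorithms, see [9].

The edge version is the weighted tree augmentation problem. For it, Traub and Zenklusen obtained the ratios $1+\ln2+\varepsilon$ [16] and $3/2+\varepsilon$ [17]. Cohen-Addad, Drygala, Klein and Svensson [3] recently reached 1.49 by rounding a strong linear program. These results apply to V2AUG when $d\le3$, because a graph on two or three nodes is connected as soon as no node is isolated. From $d=4$ on, the cuts at a single cut-vertex cross, and this reduction fails.

**Our Contribution.** We prove the following.

**Theorem 1.** *For every integer $d\ge2$ there are $\delta_d>0$ and a deterministic polynomial-time algorithm that finds an augmentation of cost at most $(3/2-\delta_d)\,\mathrm{OPT}$, provided that every cut-vertex of $G_0$ lies in at most $d$ blocks.*

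There is no restriction on the costs, on the depth of the block-cut tree, or on the number of cut-vertices in a block. For example, $G_0$ may be a Euclidean minimum spanning tree in the plane, where $d\le6$. The exponent of the running time depends on $d$. For $d\le3$ our constant is weaker than that of [3], but the algorithm needs no linear program.

We use the type of potential function introduced in [17]. There, a link is split into two halves, and the removal of each half is credited separately. Removing both halves at once gains more, and we show that this surplus can always be collected on a constant fraction of the cost. Lemmas 3 and 4 are the new ingredients. Lemma 5 extends the decomposition theorem of [16], and its version for hyperlinks [13], to cut-vertices.

Section 2 defines oriented solutions and states an exchange theorem, which is proved in Section 3. Section 4 gives the algorithm.

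**The Block Graph.** Let $\Gamma$ be the graph whose *nodes* are the blocks of $G_0$, two blocks being adjacent if they share a vertex. The blocks containing a cut-vertex $v$ form a complete subgraph $Q_v$.

A link corresponds to a path in the block-cut tree. The blocks on this path form a path in $\Gamma$, which we identify with the link. Links whose path has no edge are useless and are discarded. Characterizations similar to the next one appear in [6, 12].

**Proposition 1.** *A set of links is an augmentation if and only if the union of its paths is a connected spanning subgraph of $\Gamma$.*

*Proof.* The components of $G_0-v$ correspond to the nodes of $Q_v$. A link joins two of these components exactly when its path contains the corresponding edge of $Q_v$. So we need the union to be connected on each $Q_v$. A simple path between two nodes of $Q_v$ stays in $Q_v$, and the claim follows. □

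**Clique Trees.** A *clique tree* is a connected graph whose blocks are all complete. We call these blocks its *cliques*. Thus $\Gamma$ is a clique tree whose cliques have at most $d$ nodes.

A *geodesic* is a path with at most one edge in each clique. It *traverses* the cliques in which it has an edge. Links are geodesics, and any two nodes are joined by a unique geodesic $P$. We often use the following fact.

> (G) Every simple path between the ends of $P$ contains all nodes of $P$, and has edges only in cliques traversed by $P$.

A subgraph *spans* $P$ if it contains all nodes of $P$. By (G), a connected subgraph does so once it contains both ends. A family of geodesics is *clique-disjoint* if no two of them traverse the same clique. A family of subgraphs is *connected* if its union is connected, and *$s$-thin* if every node lies in at most $s$ of its members.

Fix a root node $r$. The *depth* of a node is its distance from $r$, and the depth of a subgraph is the least depth of its nodes. The *top* of a clique is its node nearest to $r$. Its other nodes are its *lower nodes*, and the top is their *parent*. Edges from a node to its parent are *vertical*, and all other edges are *horizontal*. A geodesic first ascends, then uses at most one horizontal edge, and then descends.

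Let $B(Q)$ consist of the lower nodes of a clique $Q$ and all their descendants. These sets form a laminar family. The only neighbor of $B(Q)$ outside $B(Q)$ is the top of $Q$. Hence, for a connected subgraph $X$ avoiding $r$, there is a unique clique $Q$ such that $X$ lies in $B(Q)$ and contains a lower node of $Q$. We call it the *exit* of $X$.

The *apex* of a geodesic with at least one edge is the highest top of a clique that it traverses. The top of each traversed clique is either the apex or a lower node of another traversed clique.

Let $\mathcal K$ be a family of connected subgraphs. A *chain* for $P$ in $\mathcal K$ is a shortest sequence $X_1,\dots,X_q$ of members such that $X_1$ contains the first end of $P$, $X_q$ contains the last end, and consecutive members intersect. Non-consecutive members are then disjoint, so a chain is 2-thin. Each end of $P$ lies in only one member.

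**Lemma 1.** *Let $P$ be a geodesic with at least one edge. If a member of a chain for $P$ avoids the apex of $P$, then $P$ traverses its exit.*

*Proof.* Take a simple path between the ends of $P$ in the union of the chain. Since the chain is shortest, every member $X$ contains an edge of this path. By (G), the edge lies in a clique traversed by $P$. Starting there, follow the cliques of $P$ towards the apex. The first one whose top is not in $X$ is the exit of $X$. □

**Lemma 2.** *If every clique is traversed by at most $\Lambda\ge1$ geodesics of a family, then the family splits into $2\Lambda$ clique-disjoint subfamilies.*

*Proof.* Color greedily, in order of increasing depth of the apex. An earlier geodesic that shares a clique with $P$ also traverses one of the at most two cliques of $P$ whose top is the apex of $P$. □

## 2 Oriented Solutions

Start at one end of a link, and follow it for as long as its edges are ascending or horizontal. If the resulting directed path has an arc, we call it a *half* of the link. Each link has one or two halves. Together they use every vertical edge of the link upwards, and its horizontal edge, if any, in both directions.

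**Definition 2.** A set $F$ of halves is *feasible* if, in every clique, each lower node can reach the top along arcs of $F$.

This is the orientation towards the root that underlies [5, 8].

**Proposition 2.** *The links that have a half in a feasible set form an augmentation. Conversely, the set of all halves of an augmentation is feasible.*

*Proof.* The first statement follows from Proposition 1. For the second, take a simple path from a lower node to the top of its clique. It consists of horizontal edges followed by one ascending edge, and all these arcs are available. □

Given $F$, let $L_i$ be the set of links with exactly $i$ halves in $F$, and put $L=L_1\cup L_2$. For a parameter $\alpha\in[1,3/2]$, define
$$\Phi(F)=c(L_1)+\alpha\,c(L_2).$$
A feasible set $F'$ is a *$t$-neighbor* of $F$ if the symmetric difference $F\triangle F'$ is $t$-thin.

**Theorem 2.** *For every $d\ge2$ there is $\gamma\in(0,1]$, and for every integer $k\ge2$ there is $t=t(d,k)$, such that the following holds when all cliques have at most $d$ nodes. Let $\alpha\in[1,3/2]$, let $F$ be feasible, and let $O$ be an augmentation. Then there are at most $3m$ $t$-neighbors $F_i$ of $F$ with*
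$$\sum_i\bigl(\Phi(F)-\Phi(F_i)\bigr)\ \ge\ c(L_1)+(2\alpha-2+\gamma)\,c(L_2)-\frac{10}{k}\,c(L)-\alpha\,c(O).\tag{1}$$

Without $\gamma$, the coefficient of $c(L_2)$ reaches 1 only at $\alpha=3/2$. It is essential that $\gamma$ does not depend on $k$.

## 3 Decomposing an Augmentation

The proof of Theorem 2 has three parts.

1. We give up the removal of a few links of $L_2$. This separates many other links of $L_2$ from one another.
2. We form thin subsets of $O$ that can replace a constant fraction of the separated links entirely.
3. We merge these subsets, keeping them thin, so that they can replace almost all remaining halves.

### 3.1 Separating Overlapping Links

Let $\mathcal P$ be a finite family with positive weights $w$. An *$(A,\eta)$-selection* from $\mathcal P$ is a pair $(S,Z)$ of disjoint subfamilies with
$$w(Z)\ge A\,w(S)+\eta\,w(\mathcal P).$$

Selections can be composed. Suppose that $(S_1,Z_1)$ is an $(A/\eta_2,\eta_1)$-selection from $\mathcal P$, and that $(S_2,Z_2)$ is an $(A,\eta_2)$-selection from $Z_1$. Then $(S_1\cup S_2,Z_2)$ is an $(A,\eta_1\eta_2)$-selection from $\mathcal P$. So procedures that work for every $A$ may be run in succession, with their parameters fixed in reverse order.

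**Lemma 3.** *For every $A\ge1$ there is $\eta\in(0,1]$ such that every weighted family of ascending paths in a rooted forest has an $(A,\eta)$-selection $(S,Z)$ with the following property: an edge that lies on no path of $S$ lies on at most two paths of $Z$. Paths without edges are allowed.*

*Proof.* Let *class $i$* consist of the paths with weight in $[2^i,2^{i+1})$. We compose two procedures.

*First procedure: one class at a time.* We find a selection in which every path of $Z$ has an initial segment such that these segments are edge-disjoint and $S$ covers the rest of each path.

We use the following variant of the heavy-path argument [15].

> (∗) Among $n$ ascending paths with a common last node, there are a path $h$ and at least $\log_2n$ other paths whose parts outside $h$ are edge-disjoint.

For $n=1$ there is nothing to prove. Otherwise, group the paths by their last edge, an edgeless path forming its own group. If there is only one group, remove the common last edge and continue. If there are $s\ge2$ groups, apply induction to the largest and add one path from each other group. This gives at least $\log_2(n/s)+s-1\ge\log_2n$ paths.

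Put $j=\lceil4A\rceil+2$ and $N=2^j$. While some edge lies on at least $N$ remaining paths of the class, choose a deepest such edge $e$. Remove all paths through $e$ and call them a *bundle*. The lower end of $e$ splits each of them into a *lower part* and an *upper part*.

Lower parts from different bundles are edge-disjoint. Indeed, suppose that two of them share an edge. Then one of the two chosen edges lies above the other. If the earlier one were lower, the later path would already have been removed. If the later one were lower, the earlier one would not have been deepest.

Group the lower parts of a bundle by their last edge, as in (∗). Each group has fewer than $N$ members, by the choice of $e$. So we can combine whole groups into *batches* of between $N$ and $3N$ paths. Lower parts from different batches are edge-disjoint.

Apply (∗) to the lower parts of a batch. Put $h$ into $S$, together with a path of the batch whose upper part is longest. Put the other paths supplied by (∗) into $Z$; there are at least $j-1$ of them. Their initial segments are their lower parts outside $h$. The batch contributes at least $(4A+1)2^i$ to $w(Z)$ and at most $4\cdot2^i$ to $w(S)$. Its total weight is at most $6N2^i$.

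If the bundles carry at least half of the weight of the class, this is an $(A,1/(12N))$-selection. Otherwise, consider the leftover paths. Fewer than $N$ of them contain any edge, so greedy coloring from the top splits them into $N$ edge-disjoint families. We take the heaviest one as $Z$, with $S=\emptyset$, and get the same guarantee.

Do this for all classes, and replace each path of $Z$ by its initial segment. Now every edge lies on at most one path of each class.

*Second procedure: different classes.* Keep only the classes in one residue modulo 4, retaining at least a quarter of the weight. On any edge of a path $x$, the lighter paths then have total weight at most $\frac2{15}w(x)$.

Delete every path that contains the last edge of a heavier path, and call the others *survivors*. If two survivors share an edge, the heavier one contains the lighter one from that edge onwards.

The *tail* of a survivor consists of its edges that lie on a heavier survivor. It is a final segment, and we keep it fixed from now on. The parts outside the tails are edge-disjoint.

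Next, delete every survivor that contains the first edge of the tail of a heavier survivor. The weight $W$ that remains is at least a fraction $\frac14\cdot\frac{11}{15}>\frac16$ of the input to this procedure.

Suppose that the tails of two remaining paths $x$ and $y$ share an edge, with $x$ heavier. We claim that the tail of $x$ contains the tail of $y$. Let $e$ be the first edge common to both tails. From $e$ onwards, $x$ contains $y$. Since $y$ was not deleted, the tail of $x$ has an edge $e_x$ just before $e$.

If the claim fails, the tail of $y$ has an edge $e_y\ne e_x$ just before $e$. Take the heaviest survivor through $e_x$ and the heaviest through $e_y$. They are distinct, both contain $e$, and both are heavier than $y$. The tail of the lighter of the two starts at $e$. Hence $y$ was deleted, a contradiction.

Let $M$ consist of the remaining paths whose tail is nonempty and is not contained in the tail of a heavier remaining path. By the claim, the tails of $M$ are edge-disjoint and cover all other remaining tails.

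If $w(M)\ge W/(2A+2)$, take $Z=M$ and $S=\emptyset$. Every edge then lies on at most two paths of $Z$. Otherwise, take $S=M$ and let $Z$ consist of the other remaining paths. Then $w(Z)-A\,w(S)\ge W/2$, and an edge not covered by $S$ lies on at most one path of $Z$. □

**Corollary 1.** *For every $A\ge1$ there is $\eta^*(A)\in(0,1]$ such that every weighted set of links with two halves has an $(A,\eta^*(A))$-selection $(S,Z)$ with the following property: an edge of $\Gamma$ that lies on no link of $S$ lies on at most four links of $Z$.*

*Proof.* Order the two halves of each link, and compose three applications of Lemma 3. The first uses the vertical parts of the first halves, and the second uses those of the second halves. The third uses the horizontal edges, each regarded as a separate component of an auxiliary forest. □

### 3.2 Spanning Whole Links

**Lemma 4.** *Let $O$ be a family of geodesics whose union is a connected spanning subgraph of a rooted clique tree. Let $Z$ be a weighted clique-disjoint family of geodesics. Then $O$ has a partition into connected 10-thin parts such that the members of $Z$ spanned by a single part have total weight at least $w(Z)/52$.*

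*Proof.* Edgeless members of $Z$ are spanned under any partition, so we ignore them. We refer to the members of $O$ as links.

Choose a chain in $O$ for each $P\in Z$. A link of this chain is *outer* for $P$ if it contains the apex of $P$, and *inner* otherwise. There are at most two outer links, and they are consecutive. By Lemma 1, each link is inner for at most one $P$.

*Step 1: the outer links are sparse.* Suppose that $P$ has two outer links $g$ and $g'$, in this order, and let $p$ be its apex. Then $p$ is not an end of $P$.

The chain up to $g$ contains a simple path from the first end of $P$ to $p$. Its last edge $ap$ belongs to $g$, and $a$ is a child of $p$ in a clique traversed by $P$. Starting from the last end, we likewise get an edge $a'p$ of $g'$.

We claim that $a\ne a'$. Otherwise, both ends of $P$ lie in $B(Q)$, where $Q$ is the clique of $ap$. They belong to the subtrees of different lower nodes of $Q$. By symmetry, assume that the first end is outside the subtree of $a$. Since $g$ is a geodesic, all its nodes in $B(Q)$ lie in the subtree of $a$. The links before $g$ connect the first end to $g$ while avoiding $p$, so one of them contains $a$. But $a$ lies on $g'$, and non-consecutive links are disjoint. This proves the claim.

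Thus $g$ has an end in the subtree of $a$, and $g'$ has an end in the subtree of $a'$.

Now let $U$ be any set of links. The vertical paths from their ends to the root form a tree with at most $2|U|$ leaves. In this tree, at most $4|U|$ nodes have a sibling. Each $P$ with two outer links, both in $U$, supplies two such nodes $a$ and $a'$. Different geodesics supply different nodes, because $Z$ is clique-disjoint. Hence there are at most $2|U|$ such geodesics.

By Hall's theorem, each $P$ with two outer links can be assigned one of them so that no link is assigned more than twice.

*Step 2: private links.* Say that $P$ *owns* its inner links and its assigned link, if any. At most one link of its chain remains, and we call it the *center* of $P$. Each link has at most three owners.

Draw an arc from $P$ to $P'\ne P$ if $P'$ owns an outer link of $P$. All out-degrees are at most 6, so the underlying graph is 13-colorable. Keep the heaviest color class. Within it, no link has two owners, and no center has an owner.

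A geodesic without a center now has its chain to itself. We make that chain a part.

*Step 3: thinning around a center.* Fix a center $g$, viewed as a path from left to right, and consider the geodesics $P$ with this center. Removing $g$ from the chain of $P$ leaves two sides. We replace an empty side by the corresponding end node of $P$. The unions of the two sides are disjoint and connected. Each contains an end of $P$ and, by (G), meets $g$ in an interval of nodes.

Call the side with the left interval $X_P$ and the other side $Y_P$. The *gap* of $P$ is the subpath of $g$ from the last node of $X_P$ to the first node of $Y_P$. It extends to a simple path between the ends of $P$, so its edges lie in cliques traversed by $P$. The gaps are therefore edge-disjoint, and they order the geodesics from left to right.

A *host* for a group of these geodesics is a connected set of links that spans all their gaps. Initially there is one group, with host $\{g\}$.

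Let the *leader* of $P$ be the nearest $P'$ to its right, in its group, such that $X_{P'}$ spans the gap of $P$, if one exists. This defines a rooted forest. Keep either its even levels or its odd levels, whichever are heavier.

Regroup the kept geodesics by their leaders. The group with leader $P'$ receives the host $X_{P'}$, which is available because $P'$ was discarded. The kept geodesics without a leader form one group and inherit the old host.

In a new group, the sides $X_P$ meet $g$ in disjoint intervals. To see this, let $P$ be to the left of $P''$, and suppose that their intervals meet. Then $X_{P''}$ spans the gap of $P$. So $P$ has a leader that is not to the right of $P''$, and $P''$ cannot share it.

Repeat this operation inside each group, with the sides $Y_P$ and with left and right interchanged. At least a quarter of the weight survives both rounds. For each final group, form a part from its host and the links in the sides of its geodesics. These parts are disjoint and connected, and each spans the geodesics of its group.

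It remains to check thinness. A component of the clique tree minus $V(g)$ has at most two neighbors on $g$. Indeed, any two such neighbors lie on a cycle with the subpath of $g$ between them, and so must be consecutive on $g$.

Thus, for every node $z$, there are at most two nodes of $g$ such that each side containing $z$ contains one of them. Within a part, $z$ therefore lies in at most two sides $X_P$, two sides $Y_P$, and the host. Each of these five is 2-thin, so the part is 10-thin.

All unused links become singleton parts. The spanned weight is at least $w(Z)/(13\cdot4)$. □

### 3.3 Spanning Almost All Halves

The next proof follows the dependency-forest method of [16, 13]. The additional issue here is that a chain may take several steps within one clique.

**Lemma 5.** *Let $\mathcal K$ be a family of connected subgraphs whose union is a connected spanning subgraph of a rooted clique tree. Let $\mathcal P$ be a weighted clique-disjoint family of ascending paths, and let $k\ge2$. Then $\mathcal K$ has a partition into connected $2k$-thin parts such that the paths not spanned by a single part have total weight at most $w(\mathcal P)/k$.*

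*Proof.* Again we ignore edgeless paths. For $P\in\mathcal P$, let $h_P$ be the largest integer such that the members of depth at least $h_P$ connect the ends of $P$. Choose a chain $X_1,\dots,X_q$ among these members, starting at the lower end. Introduce the arcs $X_i\to X_{i+1}$.

Let $i<q$, and let $Q$ be the exit of $X_i$. By Lemma 1, $P$ traverses $Q$. As $\mathcal P$ is clique-disjoint, each member of $\mathcal K$ has at most one outgoing arc.

Moreover, $X_{i+1}$ either contains the top of $Q$ or has exit $Q$. Otherwise its exit $Q'$ would satisfy $B(Q')\subsetneq B(Q)$. The top of $Q'$ would then lie both in $X_i$ and in a member after $X_{i+1}$, which is impossible.

We call the arc *rising* in the first case and *level* in the second. Rising arcs decrease the depth, and all level arcs with the same exit belong to one chain. So the arcs form a forest of in-trees.

Label a chain with 1 if its last member has no outgoing arc. Otherwise, label it with one more than the label of the chain to which that arc belongs. Choose the residue modulo $k$ whose paths have least weight, and delete the arcs of all chains with such labels. Our parts are the components of the remaining forest.

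The parts are connected, and the deleted chains account for weight at most $w(\mathcal P)/k$. A directed path in the remaining forest uses arcs from at most $k-1$ chains. At most $2(k-1)+1$ of its members therefore contain any given node. It suffices to show that all members of a part that contain a node $z$ lie on one directed path.

Contract the level arcs, and call the resulting classes *runs*. Each run is a directed path whose members have equal depth.

Suppose that two runs in one component contain $z$, and that neither is reachable from the other. Their directed paths first meet in a run $J$, which they enter from distinct runs $I$ and $I'$. Let $P$ and $P'$ be the paths whose chains supply the two entering arcs. A chain enters $J$ at most once, so $P\ne P'$. Consequently, the exits $Q$ and $Q'$ of the members of $I$ and $I'$ are distinct.

The sets $B(\cdot)$ of the exits can only grow along arcs. Hence both $B(Q)$ and $B(Q')$ contain $z$, and we may assume that $B(Q)\subsetneq B(Q')$. The path $P$ traverses $Q$ but not $Q'$. Its upper end $p$ is thus an ancestor of $z$ that lies in $B(Q')$.

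The runs leading from $z$ to $I'$ have a connected union inside $B(Q')$. This union contains $z$ and a lower node of $Q'$, so it contains $p$. The runs leading from $z$ to $I$, together with the chain of $P$ up to $I$, connect $z$ to the lower end of $P$ inside $B(Q)$.

So the ends of $P$ are connected by members lying in $B(Q')$. All of these are deeper than the members of $J$, since $J$ contains the top of $Q'$. But the chain of $P$ uses a member of $J$, contrary to the choice of $h_P$. □

### 3.4 Proof of Theorem 2

Put
$$\beta=\frac1{208d^2},\qquad A=\frac2\beta,\qquad \gamma=\frac{\beta\,\eta^*(A)}2 .$$
Give each half of $F$ the cost of its link as its weight. Then $w(F)\le2c(L)$.

**Retained Halves.** We first choose $R_0\subseteq F$ such that every arc used by at least $k$ halves of $F$ is used by $R_0$.

For the vertical arcs of this kind, giving every half the value $1/k$ is a fractional cover. The incidence matrix of edges and ascending paths in a rooted tree is a network matrix, hence totally unimodular [14]. So there is an integral cover of weight at most $w(F)/k$.

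For each horizontal arc of this kind, take its lightest half. A half has at most one horizontal arc, so this adds at most $w(F)/k$. Altogether, $w(R_0)\le4c(L)/k$.

Apply Corollary 1 to the links of $L_2$ that have no half in $R_0$. We obtain $S$ and $Z$ with
$$c(Z)\ge A\,c(S)+\eta^*(A)\Bigl(c(L_2)-\frac4k\,c(L)\Bigr).\tag{2}$$
Let $R$ consist of $R_0$ and both halves of every link in $S$. None of our exchanges removes a member of $R$.

Contract all vertical edges used by $R$ and all horizontal edges of links in $S$. Discard loops and merge parallel edges. The result $\Gamma'$ is a rooted clique tree whose cliques have at most $d$ nodes. Geodesics map to geodesics, and ascending paths map to ascending paths. The image of $O$ is connected and spanning. From now on, parts of $O$ are connected, thin or spanning with reference to $\Gamma'$.

**Captured Links.** By Corollary 1, each clique of $\Gamma'$ is traversed by at most $4\binom d2\le2d^2$ links of $Z$. Lemma 2 gives a clique-disjoint subfamily of cost at least $c(Z)/(4d^2)$, to which we apply Lemma 4.

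We obtain a partition of $O$ into connected 10-thin parts, and a set $Z^*\subseteq Z$ of *captured* links, each spanned by one part. We have $c(Z^*)\ge\beta\,c(Z)$, so (2) yields
$$\tfrac12\,c(Z^*)-c(S)\ \ge\ \gamma\,c(L_2)-\frac4k\,c(L).\tag{3}$$

**The Remaining Halves.** An *item* is either a captured link or a half in $F\setminus R$ whose link is not captured. Each item has a *demand*, which is a geodesic of $\Gamma'$.

- The demand of a captured link is its image.
- For a half, delete its horizontal arc if $R$ uses that arc. Otherwise, replace its horizontal arc $(a,b)$, if any, by the arc from $a$ to the parent of $a$. The demand is the image of the resulting ascending path.

If the demand of a half traverses a clique, then the arc of that half in this clique is not used by $R$. Fewer than $k$ halves use such an arc. So at most $kd^2$ demands of halves traverse any clique, and Lemma 2 splits them into $2kd^2$ clique-disjoint families.

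Apply Lemma 5 to these families one after another, each time taking as $\mathcal K$ the unions of the current parts. Parts are only merged, so a demand that is spanned stays spanned. We end with a partition of $O$ into connected $s$-thin parts, where
$$s=10\,(2k)^{2kd^2}.$$
Discard the items whose demands are not spanned by a single part. They are halves of total weight at most $w(F)/k\le2c(L)/k$.

**The Exchanges.** Assign each remaining item whose demand has an edge to one part spanning that demand. For a part $K$, let $D$ be the set of halves of the items assigned to $K$. We call $(K,D)$ an *exchange*. An item with an edgeless demand forms an exchange of its own, with $K=\emptyset$. There are at most $3m$ exchanges.

Each exchange defines a set $F'$, obtained from $F\setminus D$ by adding all halves of the links in $K$.

*The set $F'$ is feasible.* Let $(a,b)$ be an arc of a half in $D$, lying in a clique $Q$ of $\Gamma$ with top $p$. It suffices to show that $a$ can reach $b$ or $p$ along arcs of $F'$ inside $Q$. This is clear if $R$ uses the arc.

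Otherwise, by the definition of the demands, the edges of $K$ and the contracted edges contain a simple path from $a$ to $b$ or to $p$. This path stays in $Q$. Follow it until it first reaches $b$ or $p$. Its horizontal edges belong to links of $K$ or $S$, so $F'$ uses them in both directions. A vertical edge can only be the last one, and it is followed upwards, as it is used by $K$ or $R$.

*The difference $F\triangle F'$ is thin.* Each node of $\Gamma$ lies on at most $2s$ added halves. If $K=\emptyset$, at most two halves are removed, so assume that $K\ne\emptyset$.

Each clique of $\Gamma'$ is traversed by at most $\Lambda=(k+2)d^2$ demands. Suppose that a demand assigned to $K$ contains a node $z$ of $\Gamma'$. It has an edge $zz'$, and $K$ connects $z$ to $z'$. So $K$ has an edge at $z$ in the same clique. Since $K$ has at most $2s$ edges at $z$, at most $2s\Lambda$ of the demands assigned to $K$ contain $z$.

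Now let $a$ be a node of $\Gamma$. If a half of an item contains $a$, then the demand of this item contains the image of $a$ or of a horizontal neighbor of $a$. This leaves at most $d$ candidates for $z$, and an item has at most two halves. Hence $F'$ is a $t$-neighbor of $F$ for $t=2s+4ds\Lambda$.

**The Total Gain.** Adding the halves of $K$ raises the potential by at most $\alpha\,c(K)$. Removing $D$ lowers it by at least the sum of the following amounts:

- $c_\ell$ for a half of a link $\ell\in L_1$;
- $(\alpha-1)c_\ell$ for a half of a link $\ell\in L_2$;
- a further $(2-\alpha)c_\ell\ge c_\ell/2$ for a captured link $\ell$.

Summed over all halves of $F$, the first two amounts equal $c(L_1)+(2\alpha-2)c(L_2)$. The halves that belong to no exchange are those of $R_0$, those of $S$, and the discarded ones. They account for at most $4c(L)/k$, $c(S)$ and $2c(L)/k$, respectively. The left-hand side of (1) is therefore at least
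$$c(L_1)+(2\alpha-2)c(L_2)+\tfrac12c(Z^*)-c(S)-\frac6k\,c(L)-\alpha\,c(O).$$
Together with (3), this proves (1). □

## 4 A Local Search Algorithm for V2AUG

The constructions of Section 3 serve only the analysis. The algorithm just has to search the neighborhood.

### 4.1 Searching the Neighborhood

**Lemma 6.** *For fixed $d$ and $t$, a $t$-neighbor of $F$ with minimum potential can be found in polynomial time.*

*Proof.* Call the members of $F\triangle F'$ *changed*. We use dynamic programming on the block-cut tree.

The state of a block is the set of changed halves that contain it, and has at most $t$ elements. The state of a cut-vertex $v$ is the set of changed halves that contain a node of $Q_v$, and has at most $td$ elements. So there are at most $(2m+1)^{td}$ states at each position.

We require the state of each block $a\in Q_v$ to consist of exactly those halves in the state of $v$ that contain $a$. The positions at which a given half may appear form a subtree. Consistent choices of states therefore correspond exactly to $t$-thin sets of changed halves.

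Feasibility in $Q_v$ is determined by the state of $v$. The halves of a link have a common node, so the contribution of the link to $\Phi(F')$ is determined by the state of one block. Thus the constraints involve single states or adjacent states, and the objective is a sum over single states. One pass from the leaves to the root finds the optimum. □

### 4.2 Proof of Theorem 1

Take $\gamma$ from Theorem 2, and put
$$\alpha=\frac{3-\gamma}2,\qquad k=\Bigl\lceil\frac{100}\gamma\Bigr\rceil,\qquad t=t(d,k).$$
The algorithm is as follows.

1. Let $F$ be the set of all halves of all links.
2. Compute a $t$-neighbor $F'$ of minimum potential.
3. If $\Phi(F')<\bigl(1-\frac1{3mk}\bigr)\Phi(F)$, replace $F$ by $F'$ and go to Step 2. Otherwise, return the set $L$ of links that have a half in $F$.

By Proposition 2, the output is an augmentation. The potential starts at no more than $\frac32c(E_a)$ and never falls below the least link cost $c_{\min}$. So there are $O\bigl(mk\log(2c(E_a)/c_{\min})\bigr)$ iterations, and the running time is polynomial by Lemma 6.

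At termination, apply Theorem 2 with an optimal augmentation $O$. The left-hand side of (1) is at most
$$3m\cdot\frac{\Phi(F)}{3mk}\le\frac2k\,c(L).$$
Since $2\alpha-2+\gamma=1$, we get
$$\Bigl(1-\frac{12}k\Bigr)c(L)\le\frac{3-\gamma}2\,\mathrm{OPT}.$$
Finally, $12/k\le0.12\gamma$ and $(3/2-\gamma/4)(1-0.12\gamma)\ge(3-\gamma)/2$. Hence $c(L)\le(3/2-\gamma/4)\,\mathrm{OPT}$, and Theorem 1 holds with $\delta_d=\gamma/4$. □

## 5 Conclusions

When the number of blocks at each cut-vertex is bounded by a constant, weighted V2AUG admits a polynomial-time approximation ratio strictly below $3/2$. The gain comes from exchanges that remove both orientations of a link together. We have not tried to optimize $\delta_d$ or the size of the neighborhood, and the algorithm is not practical in this form.

The bound on $d$ is used in two essential places. Passing to clique-disjoint links loses a factor that depends on $d$, and the dynamic program enumerates all changes around a cut-vertex. Whether a ratio below $3/2$ is attainable without this bound is not settled here.
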